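# Lower bounds for spectral convergence in graph-based multi-manifold clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a graph Laplacian can approximate the tensorized Laplacian of a union of $m$-dimensional manifolds, two of which cross in codimension one. García Trillos, He and Li obtained the eigenvalue rate $n^{-1/(3m-1)}$, up to logarithms, for proximity graphs with angle constraints. Under mild conditions on the parameters, we prove that no tuning of these graphs improves this exponent, for any such union with $m\ge2$ and any sampling density. In particular, the faster rate $n^{-1/(2.5m-1)}$ recently announced for them cannot hold. We also bound from below the error of every fully inner connected graph, however it is built. Over $C^s$ manifolds with $2\le s<m$, such a graph with bandwidth $\varepsilon$ must lift a zero eigenvalue to order $n^{-s/m}\varepsilon^{-2}$. This is sharp up to logarithms, and it rules out eigenvalue rates faster than $n^{-s/(2m)}$.

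**Keywords:** multi-manifold clustering, graph Laplacian, lower bounds, constrained paths, percolation.

## 1. Introduction

This paper concerns the limits of spectral methods for *multi-manifold clustering* (MMC). One observes $n$ points sampled from a union $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_N$ of possibly intersecting manifolds and wants to know which manifold produced each point. Spectral methods build a graph on the data and cluster with the first $N$ eigenvectors of its Laplacian. Ideally this operator approximates the *tensorized Laplacian* $\Delta_{\mathcal M}$, which acts on each manifold separately and whose kernel is spanned by their $N$ indicators.

García Trillos, He and Li (2023), cited below as [GHL], gave two conditions that together guarantee this. *Full inner connectivity* asks the graph to keep all proximity edges within each manifold. *Sparse outer connectivity* asks it to have few edges between manifolds. To meet both, they join two nearby points only when an almost straight chain of data points runs between them. For $m$-dimensional manifolds, they obtain an eigenvalue error of order $n^{-1/(3m-1)}$ up to logarithms. This is much slower than what is known on one manifold, and the loss could come from the analysis, from the graph, or from the two conditions.

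Our first main results (**Theorems 3.2 and 3.3**) show that the exponent belongs to the graph. Suppose two of the manifolds meet in codimension one. Then for every tuning in a broad range that makes the spectrum converge, the $N$-th eigenvalue, whose limit is zero, satisfies
$$n^{1/(3m-1)}\,\hat\lambda_N\to\infty\quad\text{in probability.}$$
The reason is curvature. Let $\varepsilon$ be the edge length, $r$ the step length and $\alpha$ the angle tolerance. Chains that pass between manifolds raise $\hat\lambda_N$ to order $\alpha^2/\varepsilon+r\alpha/\varepsilon^2$. Chains within a manifold need $nr^m\alpha^{m-1}$ to be large, and they need $\alpha\gtrsim\varepsilon$ because a compact manifold must bend. These three facts determine the exponent.

Our second main result (**Theorem 2.3**) shows that full inner connectivity has a cost of its own. Some points near an intersection have labels that the data cannot reveal. A graph that must keep all their inner edges has to connect them to both manifolds.

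### 1.1 Related work

#### 1.1.1 Spectral convergence on one manifold

Rates for proximity graphs go back to Burago, Ivanov and Kurylev (2014), whose comparison of discrete and continuum energies we use in Appendix A.1. They were improved by Calder and García Trillos (2022), by García Trillos, Li and Venkatraman (2025) and by Divol (2026). The second of these papers identifies $n^{-2/(m+4)}$ as the minimax rate for eigenpairs in $H^1$ when the density is $C^2$.

#### 1.1.2 Intersecting manifolds

Other approaches use local PCA (Arias-Castro, Lerman and Zhang, 2017), curvature-constrained paths (Babaeian, 2018) or paths of simplices (Chen, Little and Narayan, 2025). Aamari and Berenfeld (2024) estimate mixtures of manifolds of different dimensions. Bungert and Slepčev (2025) show that the ordinary normalized graph Laplacian separates two manifolds unless they have equal dimension and meet in codimension one. That remaining case is the one we treat.

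The closest work after [GHL] is Chen and Li (2026). They extend the minimax eigenpair rate to mixtures by perturbing the densities. They also state the improved rate $(\log n/n)^{1/(2.5m-1)}$ for the graph with angle constraints. Theorem 3.2 contradicts this last statement; see Remark 3.4. We know of no earlier lower bound on the spectral rate of this graph, or of fully inner connected graphs as a class.

Three further ideas are borrowed. Chains nearly tangent to an intersection were noticed, for fixed $\alpha$, in [GHL, Remark 3.7]. Lemma 3.8 uses the Lipschitz percolation argument of Dirr, Dondl, Grimmett, Holroyd and Scheutzow (2010). Bumps of width $n^{-1/m}$ are standard in lower bounds for manifold estimation (Genovese et al., 2012; Aamari and Levrard, 2019).

### 1.2 Contributions and outline

- We prove that $1/(3m-1)$ is the optimal exponent for graphs with angle constraints, on every model with a codimension-one crossing. Under full inner connectivity the lower bound also holds for eigenvectors.
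- For two manifolds we find the order of $\hat\lambda_2$ in terms of $\varepsilon,r,\alpha$. At the optimal tuning, annuli and balls give the same order.
- We find, up to logarithms, the smallest outer connectivity compatible with full inner connectivity.

Section 2 contains the setting and the results for general graphs, which are proved in Appendix A. Section 3 treats graphs with angle constraints.

## 2. Set up and main results

Let $\mathcal M_1,\dots,\mathcal M_N\subset\mathbb R^d$ be smooth, compact, connected manifolds without boundary, all of dimension $m\ge2$. The sample $X=\{x_1,\dots,x_n\}$ is i.i.d. from
$$d\mu=\sum_l w_l\rho_l\,d\mathrm{vol}_{\mathcal M_l},$$
where the $w_l>0$ sum to one and the $\rho_l$ are positive $C^2$ probability densities. Put $X_l=X\cap\mathcal M_l$.

**Assumption 1.** For $k\ne l$, the set $\mathcal M_k\cap\mathcal M_l$ is empty or is a smooth closed manifold of dimension less than $m$, with tangent spaces $T_x\mathcal M_k\cap T_x\mathcal M_l$.

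This restates [GHL, Assumption 1]. We say that $\mathcal M_1$ and $\mathcal M_2$ *cross* if $\Gamma=\mathcal M_1\cap\mathcal M_2$ has dimension $m-1$. Two overlapping spheres in $\mathbb R^{m+1}$ are an example.

Positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one. We write $Y_n\asymp_P y_n$ if both $Y_n/y_n$ and $y_n/Y_n$ are $O_P(1)$.

### 2.1 Energies and connectivity

The bandwidths $0\le\varepsilon_-<\varepsilon_+=\varepsilon$ are deterministic and satisfy
$$\varepsilon\to0,\qquad n\varepsilon^m/\log n\to\infty,\qquad \limsup\varepsilon_-/\varepsilon<1.\tag{2.1}$$
For symmetric weights $\omega\ge0$ and $u:X\to\mathbb R$, set
$$b(u)=\frac{1}{n^2(\varepsilon_+^{m+2}-\varepsilon_-^{m+2})}\sum_{x,y\in X}\omega_{xy}(u(x)-u(y))^2,\qquad \|u\|^2=\frac1n\sum_{x\in X}u(x)^2 .$$
Let $\mathcal L$ be the self-adjoint operator with $\langle\mathcal Lu,u\rangle=b(u)$, and let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be its eigenvalues. This is the normalization of [GHL, (A.1)].

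The eigenvalues $\lambda_k$ of $\Delta_{\mathcal M}$ are those of the form
$$D(f)=\sum_l w_l^2\int_{\mathcal M_l}|\nabla f|^2\rho_l^2\,d\mathrm{vol}$$
relative to $L^2(\mu)$, so $\lambda_1=\dots=\lambda_N=0$. The target of $\hat\lambda_k$ is $\sigma\lambda_k$, where $\sigma=\int_{\{y\in\mathbb R^m:|y|\le1\}}y_1^2\,dy$.

**Definition 2.1** ([GHL]). Let $\mathcal F$ be the event that $\omega_{xy}=\mathbf 1\{\varepsilon_-\le|x-y|\le\varepsilon_+\}$ for all distinct data points $x,y$ on a common manifold. The graph is *fully inner connected* if $\mathbb P(\mathcal F)\to1$. For $N=2$, $N_0$ is the number of *cross edges*, that is, pairs in $X_1\times X_2$ with positive weight.

### 2.2 Cross edges and the $N$-th eigenvalue

A count of cross edges bounds $\hat\lambda_N$ from above. To bound it from below, we also need the edges to be spread out. Let $g(t)=t^{2-m}$ if $m\ge3$, and $g(t)=t^{-1/2}$ if $m=2$. For nonempty $B\subset X_1\times X_2$ define
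$$I(B)=\frac1{|B|^2}\sum_{(x,y),(x',y')\in B}g(|x-x'|+\varepsilon).$$
The function $g$ is locally integrable in dimension $m-1$. So if the manifolds cross and $t\le C\varepsilon$, then for all $x$,
$$\int_{\{x'\in\mathcal M_1\cup\mathcal M_2:\ \mathrm{dist}(x',\Gamma)\le t\}}g(|x-x'|+\varepsilon)\,d\mu(x')\le Ct.\tag{2.2}$$

**Proposition 2.2.** Let $N\ge2$ and $0<a_1<a_2\le1$. There are $\delta_0,C>0$ such that w.h.p. the following holds for all weights. Suppose that
$$\#\{y\in X_l:\ a_1\varepsilon\le|x-y|\le a_2\varepsilon,\ \omega_{xy}<1\}\le\delta_0\,n\varepsilon^m\quad\text{for all }l\text{ and }x\in X_l.\tag{2.3}$$
Then every nonempty set $B\subset X_1\times X_2$ of pairs with $\omega_{xy}\ge1$ and $|x-y|\le2\varepsilon$ satisfies
$$\frac1{\hat\lambda_N}\le C\left(\frac{n^2\varepsilon^{m+2}}{|B|}+I(B)\right).$$
On fixed manifolds, this is uniform over all sampling densities lying between two positive constants.

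### 2.3 Lower bounds for all fully inner connected graphs

Fix an integer $s\ge2$ and a large constant $H$. The class $\mathfrak M_s$ consists of the uniform distributions on unions of one or two smooth connected hypersurfaces $\mathcal M_l=\{F_l=0\}\subset B(0,H)\subset\mathbb R^{m+1}$ such that
$$\|F_l\|_{C^s}\le H,\qquad |F_l|+|\nabla F_l|\ge H^{-1},\qquad |F_1|+|F_2|+|\nabla F_1\wedge\nabla F_2|\ge H^{-1}.$$
The last condition is transversality, and applies when there are two hypersurfaces. A *rule* is any measurable map from the unlabeled sample to symmetric nonnegative weights.

**Theorem 2.3.** Let $2\le s<m$, and assume (2.1) with $\varepsilon_-\le\varepsilon/4$.

1. For every rule there is a sequence of two-manifold models in $\mathfrak M_s$ along which, w.h.p., either $\mathcal F$ fails or
$$N_0\ge c\,n^{2-s/m}\varepsilon^m\quad\text{and}\quad\hat\lambda_2\ge c\,n^{-s/m}\varepsilon^{-2}.$$
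2. There is a rule with $\mathbb P(\mathcal F)\ge1-1/n$ throughout $\mathfrak M_s$ such that, uniformly over the two-manifold models,
$$\mathbb EN_0\le Cn^2(\log n/n)^{s/m}\varepsilon^m\quad\text{and}\quad\hat\lambda_2=O_P\big((\log n/n)^{s/m}\varepsilon^{-2}\big).$$
3. Every rule with $\inf_{\mathfrak M_s}\mathbb P(\mathcal F)\to1$ satisfies
$$\sup_{\mathfrak M_s}\mathbb P\big(|\hat\lambda_2-\sigma\lambda_2|\ge c\,n^{-s/(2m)}\big)\to1 .$$

**Remark 2.4.**

1. [GHL, Remark 2.7] anticipates a trade-off between $\mathbb P(\mathcal F)$ and $N_0$. Over $\mathfrak M_s$, and on the event $\mathcal F$, lowering $\mathbb P(\mathcal F)$ from $1-1/n$ to any positive constant saves at most a logarithmic factor.
2. For $s=2$ the bound in part 3 is $n^{-1/m}$. When $m>4$ it exceeds the minimax lower bound $n^{-2/(m+4)}$ for unrestricted estimators, although the density here is uniform.
3. The rule in part 2 is an exhaustive search and only serves to show that part 1 is sharp. We do not prove that the exponent in part 3 is attained.

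## 3. Graphs with angle constraints

**Definition 3.1** ([GHL]). Let $\alpha\in(0,\pi/2)$ and $r>0$. An *$(\alpha,r)$-path* from $x$ to $y$ is a finite sequence of data points from $x$ to $y$ in which every step has length less than $r$ and makes an angle less than $\alpha$ with $y-x$. Set $\omega_{xy}=1$ if $\varepsilon_-<|x-y|<\varepsilon_+$ and such a path exists, and $\omega_{xy}=0$ otherwise.

We take $r\le\varepsilon$, since larger values give the same graph as $r=\varepsilon$. A *tuning* is a deterministic sequence of parameters $(\varepsilon_+,\varepsilon_-,\alpha,r)$ satisfying the following.

**Assumption 2.** $\varepsilon\to0$, $\ nr^m/\log n\to\infty$, and $\limsup\,(\varepsilon_-+\min\{r,\varepsilon_-\})/\varepsilon<1$.

The second condition puts $r$ above the connectivity scale. The third holds for all $r$ if $\varepsilon_-\le\varepsilon/4$, as assumed in [GHL]. It also holds for any fixed ratio $\varepsilon_-/\varepsilon<1$ if $r=o(\varepsilon)$.

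A tuning is *consistent* for a model if $\hat\lambda_k\to\sigma\lambda_k$ in probability for every $k$. The tuning may depend on the model.

**Theorem 3.2.** Suppose that $\mathcal M_1$ and $\mathcal M_2$ cross. For every consistent tuning,
$$n^{1/(3m-1)}\,|\hat\lambda_N-\sigma\lambda_N|\to\infty\quad\text{in probability.}$$
If the graph is also fully inner connected and $u_N$ is a unit eigenvector for $\hat\lambda_N$, then
$$n^{1/(3m-1)}\,\mathrm{dist}\big(u_N,\ \mathrm{span}\{\mathbf 1_{X_1},\dots,\mathbf 1_{X_N}\}\big)\to\infty\quad\text{in probability.}$$

Let $\mathrm{II}$ denote the second fundamental form, and let $\kappa$ be the maximum of $|\mathrm{II}_x(v,v)|$ over all unit tangent vectors of all the manifolds. Compactness gives $\kappa>0$. Put
$$\Lambda=nr^m\alpha^{m-1},\qquad \Theta=\frac{\alpha^2}{\varepsilon}+\frac{r\alpha}{\varepsilon^2}.$$

**Theorem 3.3.** Let $N=2$ and suppose that the manifolds cross. Consider a tuning with $\alpha\ge\kappa\varepsilon$ and $\Lambda\to\infty$, and with either $r\le\varepsilon_-$ or $r^m\le\alpha\varepsilon^m$. Then
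$$\hat\lambda_2\asymp_P\min\{1,\Theta\}.$$
In particular, for a large constant $K$, take
$$\varepsilon=(\log n/n)^{1/(3m-1)},\qquad\alpha=K\varepsilon,\qquad r=K\varepsilon^2,\qquad 0\le\varepsilon_-\le\varepsilon/4.\tag{3.1}$$
Then the graph is fully inner connected, $N_0=O_P(n^2\varepsilon^{m+3})$, and $\hat\lambda_2\asymp_P(\log n/n)^{1/(3m-1)}$.

Full inner connectivity and $N_0=o_P(n^2\varepsilon^{m+2})$ imply consistency [GHL, Theorem 2.6]. So the exponent in Theorem 3.2 is attained.

**Remark 3.4.** The guarantee of full inner connectivity in [GHL, Theorem 3.3] is proved by reduction to a flat manifold, and places no lower bound on $\alpha/\varepsilon$. Such a bound is needed. Three points $x,z,y$ of a unit sphere lie on a circle of radius at most one, so $\sin\angle(z-x,y-x)\ge|z-y|/2$. If $r\le\varepsilon_-/2$ and $\alpha\le\varepsilon_-/4$, the graph on the sphere therefore has no edges. The rate in [GHL] is unaffected, as (3.1) shows.

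Chen and Li (2026) state that $|\hat\lambda_k-\sigma\lambda_k|\le C_k(\log n/n)^{1/(2.5m-1)}$ w.h.p. for each $k\ge1$, under hypotheses that allow crossings. For the graph of Definition 3.1, Theorem 3.2 excludes this for every tuning whenever two manifolds cross. Their exponent is the one obtained by combining an error of order $\varepsilon^2$ with [GHL, Theorems 3.3 and 3.4] at $r\asymp\varepsilon^3$, $\alpha\asymp\varepsilon^2$. This suggests that the missing curvature condition explains the conflict, but we compare only with their statement and have not traced their proof. Their minimax results are not in question.

**Remark 3.5.** The bound on $N_0$ in [GHL, Theorem 3.4] is better for $\varepsilon_-\asymp\varepsilon$ than for $\varepsilon_-=0$. Theorem 3.3 shows that, at the tuning (3.1), the annulus changes $\hat\lambda_2$ by at most a constant factor.

**Remark 3.6.** Consistency refers to the normalization in Section 2.1. We do not treat tunings that discard a fixed fraction or more of the inner edges and compensate by rescaling $\mathcal L$.

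### 3.1 Proofs of Theorems 3.2 and 3.3

We first find what consistency requires of the parameters. Let $\mathcal M^\circ$ be the set of points lying on exactly one manifold. It is open and has full measure in each $\mathcal M_l$.

**Lemma 3.7.** Suppose that a tuning is consistent, and that $\varepsilon_-/\varepsilon\to\theta$ and $r/\varepsilon\to\varrho$ with $\theta+\varrho<1$. Then $\liminf\alpha/\varepsilon\ge(1-\varrho)\kappa/2$ and $\Lambda\to\infty$.

**Proof.** Suppose that one of the conclusions fails.

*Step 1: a fixed share of the edges is missing.* Along a subsequence we find $a\in(\theta+\varrho,1)$, $p>0$, and a nonempty open set $U$ of unit tangent vectors of some $\mathcal M_l$, based in a compact subset of $\mathcal M^\circ$, with the following property. If $(x,v)\in U$ and $y=\exp_x(tv)$ with $a\varepsilon<t<\varepsilon$, then
$$\mathbb P(\omega_{x_1x_2}=0\mid x_1=x,\ x_2=y)\ge p.\tag{3.2}$$
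For large $n$, any path from such an $x$ to $y$ begins with a step to a third data point $z=\exp_x(t'v')\in\mathcal M_l$, where $|v'|=1$ and $0<t'\le(\varrho+o(1))\varepsilon$.

Suppose first that $\alpha\le a'\kappa\varepsilon/2$ along a subsequence, with $a'<1-\varrho$. Choose $a$ with $a(a-\varrho)>a'$, and choose $U$ on which $|\mathrm{II}_x(v,v)|>a\kappa$. Taylor expansion gives
$$\frac{y-x}{|y-x|}=v+\frac t2\,\mathrm{II}_x(v,v)+O(\varepsilon^2),$$
and likewise for $z$. The angle constraint forces $|v-v'|=O(\varepsilon)$. Comparing normal components then gives
$$\tfrac12(t-t')\,|\mathrm{II}_x(v,v)|\le\alpha+O(\varepsilon^2),$$
which is impossible for large $n$. So (3.2) holds with $p=1$.

Otherwise $\alpha\ge c\varepsilon$, and $\Lambda$ is bounded along a subsequence. For any choice of $a$ and $U$, the possible positions of $z$ have measure at most $Cr^m\alpha^{m-1}\le C/n$. They contain no data point with probability at least $(1-C/n)^n$, which gives (3.2).

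*Step 2: the spectrum detects the loss.* For $f\in C_c^\infty(\mathcal M^\circ)$ and large $n$, edges between different manifolds do not contribute to $b(f)$. By (3.2) and Taylor expansion,
$$\limsup\mathbb E\,b(f)\le\sigma D(f)-c\int_U(\nabla f(x)\cdot v)^2\,dx\,dv\le\sigma D'(f),$$
where $D'(f)=\sum_lw_l^2\int\chi|\nabla f|^2\rho_l^2$. Here $\chi$ is a smooth function, independent of $f$, with $1/2\le\chi\le1$ and $\chi\not\equiv1$. It exists because an open set of directions spans the tangent space.

Let $\Omega\subset\mathcal M^\circ$ be a smooth compact domain. By Weyl's law, the number of Dirichlet eigenvalues of $D'$ on $\Omega$ below $\lambda$ is asymptotic to
$$c_m\lambda^{m/2}\sum_l\int_{\Omega\cap\mathcal M_l}(\chi w_l\rho_l)^{-m/2}\,d\mathrm{vol}.$$
The same formula with $\chi=1$ and $\Omega=\mathcal M$ counts the $\lambda_k$. If $\Omega$ has nearly full volume, the first constant is strictly larger than the second. Hence, for some $K$, there are $L^2(\mu)$-orthonormal $f_1,\dots,f_K\in C_c^\infty(\mathcal M^\circ)$ with $\sum_{k\le K} D'(f_k)<\sum_{k\le K}\lambda_k$.

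Their empirical Gram matrix tends to the identity, so Ky Fan's principle gives
$$\sum_{k\le K}\hat\lambda_k\le(1+o_P(1))\sum_{k\le K} b(f_k).$$
Consistency and $b\ge0$ then imply $\liminf\mathbb E\sum b(f_k)\ge\sigma\sum\lambda_k$, a contradiction. ∎

Next we construct paths along geodesics. Let $\Pi$ be a Poisson process of intensity $n\mu/4$. Any fixed collection of at least $n/3$ sample points can be coupled to contain $\Pi$, outside an event of probability $e^{-cn}$.

**Lemma 3.8.** Fix $\delta\in(0,1/2)$. There are $c_0,c,C>0$ such that the following holds for large $n$ and $\alpha\le\delta$. Let $\gamma:[0,L]\to\mathcal M_l$ be a unit-speed geodesic with $\delta r\le L\le2\varepsilon$, and let $e$ be a unit vector with $|\gamma'-e|\le(1-\delta)\alpha$.

With probability at least $1-Ce^{-c\Lambda}$ there are $p_1,\dots,p_k\in\Pi$ such that, for all $x,y\in\mathbb R^d$ within $c_0r\alpha$ of $\gamma(0),\gamma(L)$ respectively, every step of $x,p_1,\dots,p_k,y$ is shorter than $r/2$ and makes an angle less than $\alpha$ with $e$.

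**Proof.** Use Fermi coordinates $\Phi(t,v)$ around $\gamma$, with $v\in\mathbb R^{m-1}$. For small $v$ they are injective, have Jacobian at least $1/2$, and satisfy $|\partial_t\Phi-\gamma'(t)|\le C|v|$ and $|\partial_v\Phi|\le C$.

Put $k=\lceil10L/r\rceil$ and $\tau=L/(k+1)$, so that $cr\le\tau\le r/10$. Fix a unit vector $e_1\in\mathbb R^{m-1}$ and a small constant $\eta$. For $1\le i,j\le k$ define the cell
$$C_{j,i}=\Phi\big(\{|t-j\tau|<\tau/4,\ \ |v-i\eta\alpha\tau e_1|<\eta\alpha\tau/2\}\big).$$
The cells are disjoint. They are therefore empty of $\Pi$ independently, each with probability at most $q=e^{-c\Lambda}$.

Suppose that $\iota:\{1,\dots,k\}\to\{1,\dots,k\}$ is 1-Lipschitz, that $\iota(1)=\iota(k)=1$, and that each $C_{j,\iota(j)}$ contains a point $p_j\in\Pi$. Along $\gamma(0),p_1,\dots,p_k,\gamma(L)$ we have $|v|\le\eta\alpha$, and each step has $\Delta t\in[\tau/2,3\tau/2]$ and $|\Delta v|\le2\eta\alpha\tau$. After moving the endpoints to $x$ and $y$, each step equals $\Delta t\,(e+\xi)$ with
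$$|\xi|\le(1-\delta+C\eta+Cc_0)\alpha\le(1-\delta/2)\alpha<\sin\alpha,$$
provided $\eta$ and $c_0$ are small. Such a step has the required length and angle.

It remains to find $\iota$. Consider walks on the sites $(j,i)$, with $1\le j\le k$ and $0\le i\le k$, that start in row $i=0$. A walk may always move to $(j\pm1,i-1)$ within this range. It may move up to $(j,i+1)$ only if $C_{j,i+1}$ is empty. Let $\iota(j)-1$ be the highest row reachable in column $j$. The downward moves make $\iota$ 1-Lipschitz, and $C_{j,\iota(j)}$ is occupied whenever $\iota(j)\le k$. So it suffices that $\iota(1)=\iota(k)=1$.

If $\iota(j)>1$, some self-avoiding walk of length $\ell\ge1$ ends in column $j$ above row $0$. More than half of its moves go up, into distinct empty cells. There are at most $3^\ell$ candidate walks, so
$$\mathbb P(\iota(j)>1)\le\min\Big\{1,\sum_{\ell\ge1}(3\sqrt q)^\ell\Big\}\le6\sqrt q.$$
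Apply this with $j=1$ and $j=k$. ∎

The next lemma puts Proposition 2.2 in the form we need.

**Lemma 3.9.** Suppose that the manifolds $\mathcal M_1,\mathcal M_2$ cross and that (2.3) holds w.h.p. Let $P\subset\mathcal M_1\times\mathcal M_2$ be a deterministic set of pairs at distance at most $\varepsilon$, whose measure $\pi=(\mu\otimes\mu)(P)$ satisfies $n\pi/\varepsilon\to\infty$. Assume that:

(a) for some $t\le C\varepsilon$, every $(x,y)\in P$ has $\mathrm{dist}(x,\Gamma)\le t$, and every section $\{y:(x,y)\in P\}$ has measure at most $C\pi/t$;

(b) $\mathbb P(\omega_{x_1x_2}=1\mid x_1=x,x_2=y)\to1$ uniformly on $P$.

Then $1/\hat\lambda_N=O_P(1+\varepsilon^{m+2}/\pi)$.

**Proof.** The number of data pairs in $P$ has mean $n(n-1)\pi$. The expected number of couples of such pairs that share a point is at most $Cn^3\pi\varepsilon^m=o(n^4\pi^2)$, and this bounds the variance. By (b), the expected number of these pairs that are not edges is $o(n^2\pi)$. So the set $B$ of edges in $P$ has $|B|\ge n^2\pi/2$ w.h.p.

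Now sum $g(|x-x'|+\varepsilon)$ over all couples of data pairs in $P$. By (a) and (2.2), couples with four distinct points contribute at most $Cn^4\pi^2$ in expectation. The others contribute at most $Cn^3\pi\varepsilon^mg(\varepsilon)\le Cn^3\pi\varepsilon=o(n^4\pi^2)$. Thus $I(B)=O_P(1)$, and Proposition 2.2 applies. ∎

**Proposition 3.10.** Suppose that $\mathcal M_1$ and $\mathcal M_2$ cross. Consider a tuning with $\Lambda\to\infty$ and $\alpha\ge a_3\kappa\varepsilon/2$, where $\limsup\varepsilon_-/\varepsilon<a_3\le1$. Then $1/\hat\lambda_N=O_P(1+1/\Theta)$.

**Proof.** Choose $a_1,a_2$ with $\limsup\varepsilon_-/\varepsilon<a_1<a_2<a_3$. Choose $\delta>0$ small in terms of these numbers, and in particular so that $a_2/a_3\le1-4\delta$ and $\delta\le a_1/3$. Replacing $\alpha$ by $\min\{\alpha,\delta\}$ only deletes edges, and changes $\Lambda$ and $\Theta$ by bounded factors. So assume $\alpha\le\delta$.

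We use one geometric fact throughout. Let a unit-speed curve $\gamma$ of length $L$ consist of one or two geodesic arcs, with a velocity jump of size at most $\phi$, and put $\psi=\kappa L/2+\phi<1$. The mean velocity $\bar v$ satisfies $|\gamma'-\bar v|\le\psi$, and hence $1-|\bar v|\le1-|\bar v|^2\le\psi^2$. If $e$ is the direction of the chord, it follows that
$$|\gamma'-e|\le\psi+\psi^2,\qquad|\gamma(L)-\gamma(0)|\ge(1-\psi^2)L.\tag{3.3}$$

*Step 1: condition (2.3) holds w.h.p.* Condition on one sample point $x\in\mathcal M_l$. Split the other points into halves $X'$ and $X''$, and take $\Pi$ inside $X''$. Let
$$A=\{y\in\mathcal M_l:a_1\varepsilon\le|x-y|\le a_2\varepsilon\},$$
and let $Z$ be the set of $y\in A$ that cannot be reached from $x$ by an $(\alpha,r)$-path through $\Pi$. By (3.3), the geodesic from $x$ to $y\in A$ has $|\gamma'-e|\le(1-2\delta)\alpha$. Lemma 3.8 gives $\mathbb P(y\in Z)\le Ce^{-c\Lambda}$.

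Take a maximal $\alpha$-separated set of unit vectors $v_1,\dots,v_J\in T_x\mathcal M_l$, so that $J\asymp\alpha^{1-m}$. Divide $A$ into sectors $S_j$ according to the $v_j$ nearest to the direction of $\exp_x^{-1}y$. Each sector has measure at most $C\varepsilon^m/J$.

Since $\varepsilon\le C\alpha$, a path from $x$ into $S_j$ stays in the cone with apex $x$, axis $v_j$ and half-angle $C\alpha$. Apart from the apex, each cone meets a bounded number of the others. So the sectors fall into a bounded number of classes, within each of which the sets $Z\cap S_j$ are independent.

Fix a small $\zeta>0$, and call $S_j$ bad if $\mu(Z\cap S_j)>\zeta\mu(S_j)$. This has probability at most $q=Ce^{-c\Lambda}/\zeta$. Since $\Lambda\to\infty$, the probability of at least $\zeta J$ bad sectors is at most
$$2^Jq^{\zeta J/C}\le e^{-c\zeta\Lambda J}\le e^{-c\zeta nr^m}=o(1/n).$$
Outside this event $\mu(Z)\le C\zeta\varepsilon^m$. Chernoff's bound then gives $|X'\cap Z|\le C\zeta n\varepsilon^m$ with probability $1-o(1/n)$. Exchanging the halves and taking a union bound over $x$ proves (2.3).

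*Step 2: paths that change manifold at their first step.* For a small constant $c_1$, let
$$P_1=\{(x,y)\in\mathcal M_1\times\mathcal M_2:\ \mathrm{dist}(x,\Gamma)\le c_1r\alpha,\ \ a_1\varepsilon\le|x-y|\le a_2\varepsilon\}.$$
Its measure is of order $r\alpha\varepsilon^m$, and Lemma 3.9(a) holds with $t=c_1r\alpha$.

Given $(x,y)\in P_1$, let $z\in\Gamma$ be nearest to $x$, and let $\gamma$ be the geodesic of $\mathcal M_2$ from $z$ to $y$. Its length is at most $(a_2+c_1+o(1))\varepsilon$, and its chord direction is within $Cc_1\alpha$ of $e=(y-x)/|y-x|$. By (3.3), $|\gamma'-e|\le(1-\delta)\alpha$ when $c_1$ is small. Lemma 3.8 gives (b).

*Step 3: paths that change manifold tangentially.* Near a fixed $z_0\in\Gamma$, let $\mathbf n_l$ be a unit normal field of $\Gamma$ inside $\mathcal M_l$. For $z\in\Gamma$, $w\in T_z\Gamma$ and $\beta_1,\beta_2\in\mathbb R$, define
$$(x,y)=\Big(\exp_z^{\mathcal M_1}(-w+\beta_1\mathbf n_1),\ \ \exp_z^{\mathcal M_2}(w+\beta_2\mathbf n_2)\Big).$$
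At $(z_0,0,0,0)$ the differential of this map is
$$(\dot z,\dot w,\dot\beta_1,\dot\beta_2)\mapsto(\dot z-\dot w+\dot\beta_1\mathbf n_1,\ \ \dot z+\dot w+\dot\beta_2\mathbf n_2).$$
It is invertible, so the map is a local diffeomorphism into $\mathcal M_1\times\mathcal M_2$.

Let $P_2$ be the image of the parameters with $z$ in a fixed small neighborhood of $z_0$, with $2|w|/\varepsilon$ in the middle third of $[a_1,a_2]$, and with $|\beta_1|,|\beta_2|\le c_1\alpha\varepsilon$. Its measure is of order $\varepsilon^{m-1}(\alpha\varepsilon)^2$. Both $x$ and $y$ lie within $C(\alpha\varepsilon+\varepsilon^2)\le C\alpha\varepsilon$ of $\Gamma$. The sections therefore have measure at most $C\alpha\varepsilon^m$, and (a) holds with $t=C\alpha\varepsilon$.

Follow the geodesic of $\mathcal M_1$ from $x$ to $z$, and then that of $\mathcal M_2$ from $z$ to $y$. For small $c_1$, this curve has length at most $a_2\varepsilon$ and velocity jump at most $\delta\alpha$. By (3.3), $|\gamma'-e|\le(1-2\delta)\alpha$ and $a_1\varepsilon\le|x-y|\le a_2\varepsilon$. Apply Lemma 3.8 to both arcs with this same $e$, concatenate the two chains, and delete $z$. The merged step is shorter than $r$ and makes an angle less than $\alpha$ with $e$, because the cone of such vectors is convex. This gives (b).

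*Conclusion.* The larger of $P_1,P_2$ has measure $\pi\asymp\Theta\varepsilon^{m+2}$, and $n\pi/\varepsilon\ge cnr\alpha\varepsilon^{m-1}\ge c\Lambda\to\infty$. Lemma 3.9 completes the proof. ∎

**Proof of Theorem 3.2.** It suffices to argue along subsequences on which $\varepsilon_-/\varepsilon\to\theta$ and $r/\varepsilon\to\varrho$.

Suppose that $\varrho>\theta$, and choose $\theta<a_1<a_2<\varrho$. Every pair at distance in $[a_1\varepsilon,a_2\varepsilon]$ is then joined by a one-step path. Apply Lemma 3.9 to such pairs in $\mathcal M_1\times\mathcal M_2$ with $\mathrm{dist}(x,\Gamma)\le c\varepsilon$, for which $\pi\asymp\varepsilon^{m+1}$. It gives $1/\hat\lambda_N=O_P(1)$, contradicting consistency.

Hence $\varrho\le\theta$, and Assumption 2 gives $\theta+\varrho<1$. By Lemma 3.7, Proposition 3.10 applies with any $a_3\in(\theta,1-\varrho)$. Moreover,
$$\Theta^{3m-1}\ge\Big(\frac{r\alpha}{\varepsilon^2}\Big)^m\Big(\frac{\alpha^2}{\varepsilon}\Big)^{2m-1}=\frac\Lambda n\Big(\frac\alpha\varepsilon\Big)^{4m-1}\ge\frac{c\Lambda}n .$$
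Since $\Lambda\to\infty$ and $\lambda_N=0$, the first assertion follows.

For the second, let $v$ be the projection of $u_N$ onto the span of the indicators, and put $R=\|u_N-v\|$. Fix $\varphi_l\in C_c^\infty(\mathcal M_l\cap\mathcal M^\circ)$ with $\int\varphi_l\,d\mu=1$. For large $n$ we have $\langle v,\mathcal L\varphi_l\rangle=0$, so
$$\hat\lambda_N|\langle u_N,\varphi_l\rangle|\le R\,\|\mathcal L\varphi_l\|.$$
If $R$ is below a small constant, then $|v|\ge1/2$ on some $X_l$, and w.h.p. $|\langle u_N,\varphi_l\rangle|\ge1/4$ for that $l$.

On $\mathcal F$, the function $\mathcal L\varphi_l$ is computed with the plain annular weights. With those weights its value at a given point has mean $O(1)$, since the linear Taylor term cancels, and variance $O(1/(n\varepsilon^{m+2}))$. Therefore
$$1/R=O_P\Big(1+\Theta^{-1}\big(1+(n\varepsilon^{m+2})^{-1/2}\big)\Big).$$
Here we used that consistency and Proposition 3.10 force $\Theta\to0$. This also gives $r\alpha\le\varepsilon^2$, and so $n\varepsilon^{2m-1}\ge nr(r\alpha)^{m-1}=\Lambda$.

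If $m\ge3$, then $n\varepsilon^{m+2}\to\infty$ and we are done. If $m=2$, then $\varepsilon\ge n^{-1/3}$, and $\Theta\sqrt{n\varepsilon^4}\ge\sqrt{\Lambda\alpha}\ge cn^{-1/6}$. This is much larger than $n^{-1/5}$, as required. ∎

**Proof of Theorem 3.3.** The lower bound is Proposition 3.10 with $a_3=1$. Testing with the constants and a nonconstant coordinate function gives $\hat\lambda_2=O_P(1)$. Testing with $\mathbf 1_{X_1}$ and $\mathbf 1_{X_2}$ gives, w.h.p.,
$$\hat\lambda_2\le CN_0/(n^2\varepsilon^{m+2}).\tag{3.4}$$
It remains to show that $\mathbb EN_0\le Cn^2\varepsilon^{m+2}\Theta$. We may assume $\alpha\le1/2$, since otherwise $\Theta\ge1$.

Consider a path from $x\in X_1$ to $y\in X_2$. It has length at most $2\varepsilon$, and all its forward chords make an angle less than $\alpha$ with $y-x$. Suppose that it visits $\mathcal M_l$ twice. Since $\varepsilon\le C\alpha$, all these chords are then within angle $C\alpha$ of the tangent spaces of $\mathcal M_l$ at the visited points. So any two points $p,p'$ of the path with $p\in\mathcal M_l$ satisfy $\mathrm{dist}(p',\mathcal M_l)\le C\alpha|p-p'|$.

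By Assumption 1, on either manifold the distance to $\Gamma$ is at most $C$ times the distance to the other manifold. There are three cases.

- If both manifolds are visited at least twice, then $x$ and $y$ lie within $C\alpha\varepsilon$ of $\Gamma$. Such pairs have measure at most $C\alpha^2\varepsilon^{m+1}$.
- If exactly one is visited at least twice, the endpoint on the other lies within $Cr\alpha$ of $\Gamma$. Such pairs have measure at most $Cr\alpha\varepsilon^m$.
- Otherwise the path has one step. This is impossible if $r\le\varepsilon_-$. If $r^m\le\alpha\varepsilon^m$, such pairs have measure at most $Cr^{m+1}\le Cr\alpha\varepsilon^m$.

This proves the bound on $\mathbb EN_0$.

For (3.1) we have $\Theta\asymp\varepsilon$, $\Lambda=K^{2m-1}\log n$, and eventually $r^m\le\alpha\varepsilon^m$. Pairs closer than $r$ have a one-step path. For the other pairs within distance $\varepsilon$ on a common manifold, (3.3) allows us to use Lemma 3.8 with $\delta=1/4$. A union bound over pairs gives $\mathbb P(\mathcal F)\to1$ when $K$ is large. ∎

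## Appendix A. Proofs for general graphs

### A.1 Proof of Proposition 2.2

Put $\eta=\min\{a_1,a_2-a_1\}/100$. By (2.1), Chernoff's bound and a covering argument, w.h.p. every ball centered on $\mathcal M_l$ with radius between $\eta\varepsilon/4$ and $4\varepsilon$ contains between $cn\varepsilon^m$ and $Cn\varepsilon^m$ points of $X_l$. We work on this event and fix $u:X\to\mathbb R$.

*Local estimate.* Let $x,x'\in X_l$ with $|x-x'|\le10\eta\varepsilon$. Consider a ball of radius $\eta\varepsilon$ centered on $\mathcal M_l$ at distance $(a_1+a_2)\varepsilon/2$ from $x$. By (2.3) with small $\delta_0$, it contains at least $cn\varepsilon^m$ points $y\in X_l$ with $\omega_{xy},\omega_{x'y}\ge1$. Average the inequality
$$(u(x)-u(x'))^2\le2(u(x)-u(y))^2+2(u(x')-u(y))^2$$
over these $y$, and sum over $x,x'$. Each edge is used at most $Cn\varepsilon^m$ times, so
$$\sum_{x,x'\in X_l,\ |x-x'|\le10\eta\varepsilon}(u(x)-u(x'))^2\le Cn^2\varepsilon^{m+2}\,b(u).\tag{A.1}$$

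*Interpolation.* On each $\mathcal M_l$ take a maximal $\eta\varepsilon$-separated set $\{z_i\}$, with Voronoi cells $Q_i$ and balls $O_i=\mathcal M_l\cap B(z_i,\eta\varepsilon/4)$. Let $u_i$ be the mean of $u$ on $X_l\cap Q_i$, and let $i(x)$ index the cell containing $x$. Choose a Lipschitz partition of unity $\chi_i$ with $\chi_i=1$ on $O_i$, with support in $B(z_i,2\eta\varepsilon)$, and with $|\nabla\chi_i|\le C/\varepsilon$.

Set $f_l=\sum_iu_i\chi_i$, and let $\bar f_l$ be its mean with respect to volume. Write $i\sim j$ if the supports of $\chi_i$ and $\chi_j$ meet. By (A.1) and Jensen's inequality,
$$\frac1n\sum_{x\in X_l}(u(x)-u_{i(x)})^2\le C\varepsilon^2b(u),\qquad\int|\nabla f_l|^2\le C\varepsilon^{m-2}\sum_{i\sim j}(u_i-u_j)^2\le Cb(u).\tag{A.2}$$
Since $f_l=u_i$ on $O_i$, Poincaré's inequality gives $\varepsilon^m\sum_i(u_i-\bar f_l)^2\le Cb(u)$. Hence
$$\|u\|^2\le C\Big(b(u)+\sum_l\bar f_l^{\,2}\Big).\tag{A.3}$$

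*Comparison across $B$.* Let $\nu_1$ be the average, over $(x,y)\in B$, of the uniform probability measures on $O_{i(x)}$. Define $\nu_2$ in the same way with $O_{i(y)}$.

The mean-zero Green function $G_l$ of $\mathcal M_l$ is $O(|p-p'|^{2-m})$ for $m\ge3$, and is logarithmically bounded for $m=2$ (Aubin, 1998, Theorem 4.13). In both cases $|G_l(p,p')|\le Cg(|p-p'|)$. The average of this bound over $O_{i(x)}\times O_{i(x')}$ is at most $Cg(|x-x'|+\varepsilon)$. The same holds on $\mathcal M_2$, where $|y-y'|+\varepsilon\asymp|x-x'|+\varepsilon$. Green's identity, Cauchy–Schwarz and (A.2) now give
$$\Big(\int f_l\,d\nu_l-\bar f_l\Big)^2\le\iint G_l\,d\nu_l\,d\nu_l\ \int|\nabla f_l|^2\le CI(B)\,b(u),\qquad l=1,2.$$

Each point belongs to at most $Cn\varepsilon^m$ pairs of $B$. Inserting $u(x)$ and $u(y)$ and using (A.2), we also get
$$\Big(\int f_1\,d\nu_1-\int f_2\,d\nu_2\Big)^2\le\frac1{|B|}\sum_{(x,y)\in B}(u_{i(x)}-u_{i(y)})^2\le\frac{Cn^2\varepsilon^{m+2}}{|B|}\,b(u).$$
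Thus $(\bar f_1-\bar f_2)^2\le C\big(n^2\varepsilon^{m+2}/|B|+I(B)\big)b(u)$.

The span of the first $N$ eigenvectors contains a unit vector $u$ with $\bar f_l=0$ for all $l\ne2$, since these are $N-1$ linear conditions. It has $b(u)\le\hat\lambda_N$. Substituting into (A.3) and using $I(B)\ge c$ proves the proposition. ∎

### A.2 Proof of Theorem 2.3

**Part 1.** *A random model.* Use coordinates $(z,t_1,t_2)\in\mathbb R^{m-1}\times\mathbb R^2$. Fix transversal closed connected hypersurfaces $\mathcal M_1^0,\mathcal M_2^0$ that agree near the origin with $\{t_2=0\}$ and $\{t_1=0\}$. For instance, straighten two crossing spheres near a common point by a diffeomorphism.

Let $h=n^{-1/m}$. In the flat region place $J\asymp h^{1-m}$ disjoint cubes $K_j$ of side $2h$, centered at points $(z_j,0,0)$. Fix $\Psi\in C_c^\infty((-1,1)^m)$ with $0\le\Psi\le1$ and $\Psi=1$ on $[-1/2,1/2]^m$. Draw $\xi_j^1,\xi_j^2$ independently and uniformly from $[-h^s,h^s]$. Inside $K_j$, replace the two sheets by
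$$t_2=\xi_j^1\,\Psi\Big(\frac{z-z_j}h,\frac{t_1}h\Big),\qquad t_1=\xi_j^2\,\Psi\Big(\frac{z-z_j}h,\frac{t_2}h\Big).$$
The perturbations are bounded in $C^s$ and tend to zero in $C^1$. So all these models lie in $\mathfrak M_s$ when $H$ and $n$ are large. It suffices to prove the assertion on average over them.

*Ambiguous points.* The *core* of $K_j$ is the set $\{|z-z_j|_\infty\le h/2,\ |t_1|,|t_2|\le h^s\}$. Call a sample point *ambiguous* if it lies in a core and is the only sample point in that cube.

Given the model, a cube has measure at most $C/n$ and its core has measure of order $h^{m-1+s}$. The expected number of ambiguous points is thus of order $nh^s$, which tends to infinity because $s<m$. By the multinomial formula, the probability that two given cubes both hold an ambiguous point is at most $1+C/n$ times the product of the separate probabilities. Chebyshev's inequality gives at least $cnh^s$ ambiguous points w.h.p.

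Let $\mathcal G$ be generated by the sample and the labels of the non-ambiguous points. We claim that, given $\mathcal G$ and all other labels, an ambiguous point has each label with probability at least $1/3$.

Indeed, suppose that $x_i=(z,t_1,t_2)$ is the ambiguous point of $K_j$. Condition on the other labeled points and on the parameters of the other cubes. Under label 1 we have $\xi_j^1=t_2$, and $\upsilon=\xi_j^2$ is free. Under label 2 we have $\xi_j^2=t_1$, and $\upsilon=\xi_j^1$ is free. Both sheets are flat in the core. So for either label, $(z,t_1,t_2,\upsilon)$ ranges over the same box, with density a common constant times $V^{-n}$, where $V$ is the total area. Varying $\xi_j^1,\xi_j^2$ changes $V$ by $O(h^{m+2s-2})=o(1/n)$. The two densities therefore agree up to a factor $1+o(1)$, which proves the claim.

*Forced cross edges.* For an ambiguous point $x$, let $Y_l(x)$ be the set of non-ambiguous points of $X_l$ at distance between $\varepsilon/2$ and $3\varepsilon/4$ from $x$. Since $h=o(\varepsilon)$, w.h.p. all these sets have at least $cn\varepsilon^m$ points.

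Call $x$ *shared* if $\omega_{xy}=1$ for all $y\in Y_1(x)\cup Y_2(x)$. If $x$ is not shared, $\mathcal G$ determines a label for $x$ under which $\mathcal F$ fails. Revealing the ambiguous labels one at a time gives
$$\mathbb P(\mathcal F\mid\mathcal G)\le(2/3)^{\#\{\text{ambiguous points that are not shared}\}}.$$
So w.h.p. either $\mathcal F$ fails or at least $cnh^s$ points are shared. In the latter case, let $B$ consist of the edges from each shared point $x$ to the set $Y_l(x)$ of the opposite label. Then $N_0\ge|B|\ge cn^2h^s\varepsilon^m$.

*The eigenvalue.* Project each sample point along the perturbed coordinate onto its own $\mathcal M_l^0$. This moves points by at most $h^s=o(\varepsilon)$. Given the model, it produces an i.i.d. sample on fixed manifolds, with density between two positive constants. Proposition 2.2 applies to it, and on $\mathcal F$ condition (2.3) holds with $a_1=1/3$, $a_2=1/2$.

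Every edge of $B$ has an endpoint in a core, and w.h.p. every point lies on at most $Cn\varepsilon^m$ of them. Hence
$$I(B)\le\frac C{(nh^s)^2}\sum_{x,x'\in X\text{ in cores}}g(|x-x'|+\varepsilon).$$
By (2.2), the right side has expectation at most $C(1+g(\varepsilon)/(nh^s))$. This is $o(\varepsilon^2/h^s)$, because $h^s=o(\varepsilon^2)$ and $g(\varepsilon)/n=\varepsilon^2/(n\varepsilon^m)$. Markov's inequality and Proposition 2.2 give $1/\hat\lambda_2\le C\varepsilon^2/h^s$, outside a further event of vanishing probability.

**Part 2.** Now let $h=C_0(\log n/n)^{1/m}$. Choose $C_0$ so that, throughout $\mathfrak M_s$, with probability at least $1-1/n$ each $X_l$ is $h$-dense in $\mathcal M_l$.

Call a single hypersurface $\mathcal M'$ of the class *certified* if $X\cap\mathcal M'$ is $h$-dense in it. Give a pair its annular weight if both points lie on a common certified hypersurface, and weight zero otherwise. Then $\mathbb P(\mathcal F)\ge1-1/n$. We show that every certified $\mathcal M'$ satisfies $\sup_{\mathcal M'}|F_l|\le Ch^s$ for some $l$.

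By compactness there is $K$ with the following property. For any two polynomials on $\mathbb R^m$ of degree less than $s$, the unit ball contains a ball of radius $1/K$ on which each has modulus at least $1/K$ times its own supremum norm on the unit ball.

Fix $p\in\mathcal M'$, and parametrize $\mathcal M'$ near $p=\varphi(0)$ as a graph $\varphi$ over its tangent space. Let $T_l$ be the Taylor polynomial of degree $s-1$ of $v\mapsto F_l(\varphi(2Khv))$. The remainder is $O(h^s)$ on the unit ball. The ball of radius $1/K$ associated with $T_1,T_2$ contains the parameter of a data point, and at that point $F_1$ or $F_2$ vanishes. So $\sup_{|v|\le1}|T_l|\le Ch^s$ for some $l$, and therefore
$$|F_l(p)|\le Ch^s,\qquad|\nabla_{\mathcal M'}F_l(p)|\le Ch^{s-1}.$$

For $l=1,2$, these inequalities define two closed sets covering $\mathcal M'$. For large $n$ they are disjoint: at a common point both gradients would be almost normal to $\mathcal M'$, violating transversality. Since $\mathcal M'$ is connected, one of the sets is all of $\mathcal M'$.

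Thus every cross edge has an endpoint in a set $\{x\in\mathcal M_k:|F_l(x)|\le Ch^s\}$ with $k\ne l$. By transversality these sets have measure at most $Ch^s$. Hence $\mathbb EN_0\le Cn^2h^s\varepsilon^m$, and (3.4) gives the bound on $\hat\lambda_2$.

**Part 3.** For those $n$ with $\varepsilon^2\le n^{-s/(2m)}$, apply part 1, where $\lambda_2=0$.

For the other $n$, take the unit sphere alone. If $V$ is its area, then $\lambda_2=m/V$. On $\mathcal F$ the graph is the plain annular graph. Testing with the centered coordinate functions and summing gives
$$\hat\lambda_2\,(1-|\bar x|^2)\le W:=\frac1{n^2(\varepsilon_+^{m+2}-\varepsilon_-^{m+2})}\sum_{\varepsilon_-\le|x-y|\le\varepsilon_+}|x-y|^2,$$
where the sample mean $\bar x$ satisfies $|\bar x|^2=O_P(1/n)$.

The area element at chordal distance $t$ from a point is $|S^{m-1}|\,t^{m-1}(1-t^2/4)^{(m-2)/2}dt$, and $\sigma=|S^{m-1}|/(m(m+2))$. Since $m\ge3$, integration gives $\mathbb EW\le\sigma\lambda_2(1-c\varepsilon^2)$. By symmetry, the terms of $W$ for distinct unordered pairs are uncorrelated, so $\mathrm{Var}\,W\le C/(n^2\varepsilon^m)=o(1/n)$.

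Finally, $s<m$ gives $n^{-1/2}=o(\varepsilon^2)$. So w.h.p. $\sigma\lambda_2-\hat\lambda_2\ge c\varepsilon^2\ge cn^{-s/(2m)}$. ∎
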